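# Sharp Limits on MAP Estimation by Gaussian-Projected Mean Field Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The variational MAP algorithm of Hua and Wu replaces each mean field factor by the Gaussian with the same mean and variance $T$, and then lowers $T$ to zero. It computes means, although its goal is a mode. We ask how nearly Gaussian a model must be for this to work, even approximately, for all observations. We consider Markov networks with $N$-dimensional nodes, Gaussian observation functions, and continuous log-potentials that are bounded above and of at most quadratic growth. Suppose that, for every observation, every zero-temperature fixed point is within $\epsilon^2$ of the maximum log-posterior. Then every full conditional is within $O(\epsilon)$ of a Gaussian in total variation when $N=1$, and within $O(\epsilon\log(1/\epsilon))$ when $N\ge2$. The constants depend only on $N$, no convexity is assumed, and both rates are optimal. The proof rests on a local estimate for log-concave exponential families. If mean and mode are within $\epsilon$ standard deviations throughout a Fisher ball of radius $R$, the central member is within $O(\epsilon\log(1/\epsilon)+1/R)$ of a Gaussian. For $N\ge2$, neither term can be improved. We also treat each fixed $T>0$ in these networks: unless all full conditionals are Gaussian, for almost every observation no fixed point is a stationary point of the Kullback-Leibler (KL) divergence that the iteration is meant to minimize.

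**Index Terms**—Mean field variational analysis, deterministic annealing, maximum a posteriori estimation, log-concave density, Monge-Ampère equation.

## 1 Introduction

Hua and Wu [1] proved that, under mild conditions, the mean of the best Gaussian approximation with covariance $TI$ tends to the posterior mode as $T\to0$. To compute this approximation on a Markov network, they combine two operations. An ordinary mean field update produces a non-Gaussian factor. That factor is then projected onto the Gaussians of covariance $TI$ by matching its mean.

The two operations minimize the KL divergence in opposite directions, so the limit theorem does not by itself apply to the iteration. As $T\to0$, the neighbors of a node freeze, but the node's own factor does not shrink, and the update becomes a conditional mean. Nevertheless, the estimates reported in [1] are close to the MAP, and that paper asks when the method is optimal.

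We study a quantitative version of this question. *If the projected iteration is nearly optimal whatever is observed, how nearly Gaussian must the model be?* For one data set, nothing follows, since any symmetric unimodal posterior has its mean at its mode. Varying the data changes this, and we determine the optimal rate. It is linear for scalar nodes and carries an unavoidable logarithm for vector nodes.

Section 2 reviews earlier work. Section 3 states the estimates for a single density. Sections 4 and 5 treat the network at positive and at zero temperature. Section 6 proves optimality by examples, and Section 7 concludes. The main proof is in the appendices.

## 2 Related Work

The relevant literature concerns Gaussian approximations, characterizations of the normal law, and elliptic equations.

Symmetry of the target makes variational inference recover its mean exactly [2], [3], and large samples make it do so approximately [4]. These are sufficient conditions, whereas we seek necessary ones. Andrieu et al. [5] analyze another annealed moment projection, in which the current Gaussian multiplies the target. The Monte Carlo formula (27) of [1] is of that kind. Our subject is the deterministic iteration (21) of [1].

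Under Gaussian noise, linearity of the posterior mean [6], of the posterior median [7], [8], or of certain $L^p$ estimators [9] characterizes Gaussian priors. For the mean there is also a stability theorem in a weak metric [10]. In those problems an estimator is compared with a linear function, which gives a linear equation for the prior. Here both estimators depend nonlinearly on the prior. The posterior mean can be written as a MAP estimate for a *different* prior [11], and such pairs of priors are studied asymptotically in [12]. Liu [13] characterizes Gaussian priors by the existence of one penalty that reproduces the posterior mean across noise levels. Our noise level is fixed. We know of no earlier rate of approach to the Gaussian in terms of the distance between mean and mode. The case of exact equality is a preliminary step of our proof (Lemma 1).

Our analytic tools are the Jörgens-Calabi-Pogorelov theorem [14], the geometry of Monge-Ampère sections [15], and the Brascamp-Lieb inequality [16]. We also borrow the consistency argument for monotone schemes [17], the point selection of [18], and the view of a log-Laplace transform as a self-concordant function [19]. The logarithmic example adapts the classical function with bounded Laplacian and unbounded Hessian.

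## 3 Distance between the Mean and the Mode of a Tilted p.d.f.

For a density $p=e^{-V}$ on $\mathbb R^N$, put
$$\Lambda(\theta)=\log\int e^{\theta\cdot x}p(x)\,dx,\qquad p_\theta(x)=e^{\theta\cdot x-\Lambda(\theta)}p(x),\qquad \Theta=\{\Lambda<\infty\}.$$
The mean and covariance of $p_\theta$ are $m_\theta=\nabla\Lambda(\theta)$ and $\Sigma_\theta=\nabla^2\Lambda(\theta)$. Changing an observation with Gaussian noise amounts to changing $\theta$. We measure non-Gaussianity by
$$\operatorname{ng}(p)=\int\big|p(x)-\mathcal N(x|m_0,\Sigma_0)\big|\,dx .$$

Log-concave densities are taken upper semicontinuous. For such a density, define the offset of the mode and the largest skewness by
$$b(\theta)=\max_{x\in\arg\max p_\theta}\big|\Sigma_\theta^{-1/2}(x-m_\theta)\big|,\qquad s(\theta)=\max_{h\ne0}\frac{|\nabla^3\Lambda(\theta)[h,h,h]|}{(h^T\Sigma_\theta h)^{3/2}}.$$
Let $\mathcal B_R$ be the closed ball of radius $R$ about $0$ in the Fisher metric $\Sigma_\theta$, and let $B_r$ be a Euclidean ball about $0$. The quantities $b$, $s$, $\operatorname{ng}$ and the Fisher distance are unaffected by affine changes of $x$. For $0\le\epsilon\le1$, set
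$$\omega(\epsilon)=\begin{cases}\epsilon,&N=1,\\ \epsilon\,(1+\log(1/\epsilon)),&N\ge2,\end{cases}$$
with $\omega(0)=0$. Constants $c,C>0$ depend only on $N$ unless stated otherwise. Standard facts (F1)–(F5) are listed in Appendix 1.

**Theorem 1.** *Let $p$ be log-concave, $0\le\epsilon\le1$, and $0<R\le\infty$. If $b(\theta)\le\epsilon$ on $\mathcal B_R$, then*
$$s(0)+\operatorname{ng}(p)\le C\big(\omega(\epsilon)+1/R\big).\tag{1}$$

**Proof.** See Appendix 2, which uses the lemmas of Appendix 1. □

The reason for the logarithm is as follows. The hypothesis controls the gradient of $\log\det\Sigma_\theta$. In one dimension, this gradient is the skewness. In higher dimensions, it is only a trace of the skewness tensor. The trace-free part can accumulate over each of about $\log(1/\epsilon)$ scales before the nonlinearity of the determinant stops it.

If the error is measured by the value of the density, log-concavity is unnecessary.

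**Theorem 2.** *Let $p$ be a positive continuous density with $\Theta=\mathbb R^N$, and let $0\le\epsilon\le1$. If*
$$p_\theta(m_\theta)\ge e^{-\epsilon^2}\sup_x p_\theta(x)\quad\text{for all }\theta,\tag{2}$$
*then $\operatorname{ng}(p_\theta)\le C\omega(\epsilon)$ for all $\theta$.*

**Proof.** We may assume that $\epsilon$ is positive and small. With $V^*$ the Legendre transform, (2) reads $V(m_\theta)\le\theta\cdot m_\theta-V^*(\theta)+\epsilon^2$. Since $p>0$, every point is some $m_\theta$. Hence
$$V^{**}\le V\le V^{**}+\epsilon^2 .$$
Let $\bar p\propto e^{-V^{**}}$, and mark its associated quantities with a bar. Then $e^{-\epsilon^2}\le p_\theta/\bar p_\theta\le e^{\epsilon^2}$. So the two means and the two covariances differ by $O(\epsilon^2)$ in coordinates where $\bar\Sigma_\theta=I$.

Fix $\theta$, use these coordinates, and let $x$ be a mode of $\bar p_\theta$. For any $h$,
$$V^*(\theta+h)\ge V^*(\theta)+x\cdot h,\qquad V^*(\theta)\ge V^*(\theta+h)-m_{\theta+h}\cdot h-\epsilon^2,$$
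where the second inequality follows from (2) at $\theta+h$. Adding gives $(x-m_{\theta+h})\cdot h\le\epsilon^2$. For $|h|=\epsilon$, (F1) gives $|m_{\theta+h}-\bar m_\theta|\le C\epsilon$. Thus $\bar b(\theta)\le C\epsilon$ for every $\theta$. Apply Theorem 1 to $\bar p_\theta$ with $R=\infty$, and use $|\operatorname{ng}(p_\theta)-\operatorname{ng}(\bar p_\theta)|\le C\epsilon^2$. □

## 4 The Projected Iteration at a Fixed Temperature

Consider a Markov network with finitely many nodes $x_i\in\mathbb R^N$ and posterior
$$P(X|Z)\propto\prod_{\{i,j\}}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i)\,\mathcal N(z_i|x_i,\tau_iI).\tag{3}$$
The factors $\psi_i$ may carry priors or further, fixed evidence. Throughout, each $\log\psi$ is continuous, bounded above, and of at most quadratic growth in absolute value. With $\theta_i=z_i/\tau_i$, we write $P(X|Z)\propto e^{\theta\cdot X-V(X)}$. A *full conditional* is the posterior law of one node given all the others.

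Let $G_T$ denote convolution with $\mathcal N(0,TI)$. Let $V_i^T(x;\mu)$ be the average of $V(x,x_{-i})$ over $x_{-i}\sim\mathcal N(\mu_{-i},TI)$. Equation (21) of [1] is the update
$$F_i^T(\mu)=\frac{\int x\,e^{\theta_i\cdot x-V_i^T(x;\mu)}dx}{\int e^{\theta_i\cdot x-V_i^T(x;\mu)}dx}.\tag{4}$$
Its fixed points do not depend on the order of the updates. The integrands are positive and have Gaussian tails, so $\theta_i\mapsto F_i^T(\mu)$ is a bijection of $\mathbb R^N$. The intended objective is
$$KL\big(\mathcal N(\mu,TI)\,\|\,P(\cdot|Z)\big)=G_TV(\mu)-\theta\cdot\mu+\text{const}.\tag{5}$$

**Theorem 3.** *Fix $T>0$ in the model (3).*

*(a) If all full conditionals are Gaussian, then for every $Z$ the fixed points of (4) are exactly the stationary points of (5).*

*(b) Otherwise, for Lebesgue almost every $Z$, no fixed point of (4) is a stationary point of (5).*

**Proof.** In case (a), $V_i^T(\cdot;\mu)$ is a strictly convex quadratic, and smoothing it only adds a constant. Both conditions then say $\nabla V_i^T(\mu_i;\mu)=\theta_i$ for all $i$.

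For (b), a point $\mu$ is stationary precisely when $\theta=\nabla G_TV(\mu)$. Let $E$ be the set of $\mu$ that are fixed points for this value of $\theta$. The equations defining $E$ are real analytic. Indeed, $G_TV$ and $V_i^T(x;\cdot)$ are entire. A small complex displacement $h$ of $\mu$ changes $V_i^T(x;\mu)$ by $O(|h|(1+|x|^2))$, which the Gaussian tail absorbs. Hence $E$ is either a null set or the whole space. In the first case, its image under $\nabla G_TV$ is null, which is the conclusion of (b).

Suppose that $E$ is the whole space. Fix $i$ and $\mu_{-i}$, and put
$$M(\zeta)=\int e^{\zeta\cdot x-V_i^T(x;\mu)}dx,\qquad U=G_T\big[V_i^T(\cdot;\mu)\big].$$
Both functions are entire on $\mathbb C^N$. On $\mathbb R^N$, the assumption says that $\nabla U$ is the inverse of $m=\nabla M/M$. Differentiation then shows that, for a constant $A>0$,
$$M(\zeta)=A\exp\big(\zeta\cdot m(\zeta)-U(m(\zeta))\big).$$
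This identity extends analytically to the connected set $\{M\neq0\}\subset\mathbb C^N$. So $M$ has a single-valued logarithm off its zero set. The argument principle, applied on complex lines through $0$, shows that $M$ has no zeros. Also $\log|M(\zeta)|=O(1+|\zeta|^2)$ from above, so $\log M$ is a polynomial of degree at most two. Therefore $V_i^T(\cdot;\mu)$ is quadratic for every $\mu$.

It follows that each third difference of $V$ in $x_i$ is annihilated by Gaussian convolution in $x_{-i}$. That convolution is injective on functions of polynomial growth. So $V$ is quadratic in each $x_i$, and we are in case (a). □

## 5 The End of Annealing

At $T=0$, the value $F_i^0(\mu)$ is the mean of the full conditional given $\mu_{-i}$. By dominated convergence, $F^T\to F^0$ locally uniformly. Hence every limit of fixed points along an annealing run is a fixed point of $F^0$.

**Theorem 4.** *Consider the model (3), and let $0\le\epsilon\le1$.*

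*(a) Fix a node $i$. Suppose that, for every $Z$, no fixed point of $F^0$ can have its log-posterior raised by more than $\epsilon^2$ by changing $x_i$ alone. Then every full conditional $q$ of node $i$ satisfies $\operatorname{ng}(q)\le C\omega(\epsilon)$.*

*(b) Suppose that $V\in C^2$ and $\lambda I\preceq\nabla^2V\preceq\kappa\lambda I$ for some $\lambda>0$. Suppose that, for every $Z$, at least one fixed point of $F^0$ is within $\epsilon^2$ of the maximum log-posterior. Then every full conditional satisfies $\operatorname{ng}(q)\le C_{N,\kappa}\,\omega(\epsilon)$.*

*The constants do not depend on the graph or on the number of nodes.*

**Proof.** (a) Given $x_{-i}$ and $\theta_i$, let $\mu_{-i}=x_{-i}$ and let $\mu_i$ be the conditional mean. For each $j\ne i$, choose $\theta_j$ so that $F_j^0(\mu)=\mu_j$. Then $\mu$ is a fixed point. The hypothesis gives (2) for the conditional family, and Theorem 2 applies.

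(b) Given $x_{-i}$ and $\theta_i$, let $x_i$ be the conditional mode. Put $\theta=\nabla V(X)$, which retains the given $\theta_i$ and makes $X$ the MAP. A nearly optimal fixed point satisfies $|\mu-X|\le\epsilon\sqrt{2/\lambda}$.

For unit vectors $v$ and $h$, with $h$ supported off node $i$, we have $\partial_h(v\cdot F_i^0)=-\operatorname{Cov}(v\cdot x_i,\partial_hV)$. By (F4), this is at most $\kappa$ in absolute value. Hence $|F_i^0(X)-x_i|\le(1+\kappa)|\mu-X|$. The conditional covariance is at least $I/(\kappa\lambda)$, again by (F4). So $b\le(1+\kappa)\sqrt{2\kappa}\,\epsilon$ for all $\theta_i$, and Theorem 1 applies. □

## 6 Examples

Each density below is the posterior of a one-node model (3) with $\tau=2$. Planar examples extend to $N>2$ by taking a product with a standard Gaussian.

We first record a Laplace-type estimate. Suppose that $|\nabla^2V-I|\le1/10$ and $|\nabla^3V|\le\beta\le1$. By (F4), $\Sigma_\theta$ is comparable to $I$. Let $y$ be the mode of $p_\theta$, let $H=\nabla^2V(y)$, and let $\xi\sim\mathcal N(0,H^{-1})$. The remainder $\varrho$ after the quadratic Taylor polynomial of $V$ at $y$ satisfies $|\varrho(z)|\le\min(\beta|z|^3,|z|^2/10)$. Therefore
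$$m_\theta-y=\frac{\mathbb E\,\xi e^{-\varrho(\xi)}}{\mathbb E\,e^{-\varrho(\xi)}}=-H^{-1}\mathbb E\nabla\varrho(\xi)+O(\beta^2).$$
Since $\nabla\varrho(0)=0$, integrating the heat equation gives
$$b(\theta)\le C\beta^2+C\sup_{0\le t\le1}\mathbb E\Big|\sum_{j,l}(H^{-1})_{jl}\,\partial_j\partial_l\nabla V(y+\sqrt t\,\xi)\Big|.\tag{6}$$
For these densities, $\log p_\theta(y)-\log p_\theta(m_\theta)\le Cb(\theta)^2$. An example with $R=\infty$ for Theorem 1 is therefore also an example for Theorems 2 and 4. Below, $a\to0$ and additive constants in $V$ are omitted.

### 6.1 The Linear Rate for Scalar Nodes

Let $V=x^2/2+a\sin x$. Then $b\le Ca$ everywhere by (6). To first order in $a$, the relative perturbation of the standard Gaussian is $-a\sin x$. That of the moment-matched Gaussian is $-ae^{-1/2}x$. Hence $\operatorname{ng}(p)\ge ca$.

### 6.2 The Logarithm for Vector Nodes

On $\mathbb R^2$, let $Q=x_1^3-3x_1x_2^2$ and $L=a^{-1/2}$. Define $V=|x|^2/2+au$, where
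$$u(x)=Q(x)\log\frac{L^2+|x|^2}{1+|x|^2}=2\int_1^Lt^2u_1(x/t)\,dt,\qquad u_1=\frac{Q}{1+|x|^2}.$$
The second and third derivatives of $u_1$ are bounded. Since $Q$ is harmonic, $|\nabla\Delta u_1|\le C\min(|x|^2,|x|^{-2})$. Differentiating under the integral gives
$$|\nabla^2V-I|\le C\sqrt a,\qquad|\nabla^3V|\le Ca\log(1/a),\qquad|\nabla\Delta V|\le Ca.$$
By (6), $b(\theta)\le Ca$ for every $\theta$.

On the other hand, $au=a\log(1/a)\,Q+O(a)$ on the unit disk. Thus $\int|p(x)-p(-x)|\,dx\ge ca\log(1/a)$. The density is invariant under rotation by $2\pi/3$, so its mean is zero and its moment-matched Gaussian is even. Consequently
$$\operatorname{ng}(p)\ge ca\log(1/a).$$
The logarithm in Theorems 1, 2 and 4 cannot be removed for any $N\ge2$.

### 6.3 The Range of Observations

Near $0\in\mathbb R^2$, the function
$$W_0=\frac{x_1^2}{2(1+x_2)}+\frac{(1+x_2)^3-1-3x_2}{6}=\frac{|x|^2}2+Q_3+O(|x|^4)$$
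satisfies $\det\nabla^2W_0=1$. Here $Q_3=(x_2^3-3x_1^2x_2)/6$. Cut off $W_0-|x|^2/2$ in a small fixed disk. This gives a smooth $W$ that agrees with $W_0$ near $0$ and has $|\nabla^2W-I|\le1/10$. Put $V(x)=a^{-2}W(ax)$.

For $\theta\in\mathcal B_{c/a}$, the sum in (6) at $t=0$ equals $\nabla\log\det\nabla^2V(y)=0$. Since $|\nabla^4V|\le Ca^2$, we get $b\le Ca^2$ on this ball. But $p=\mathcal N(0,I)(1-aQ_3)+O(a^2)$ in $L^1$ with weight $1+|x|^2$. The harmonic cubic $Q_3$ is orthogonal, under the standard Gaussian, to all quadratics. So $\operatorname{ng}(p)\ge ca$, whereas $\omega(Ca^2)=o(a)$. The term $1/R$ in (1) is therefore optimal for $N\ge2$.

### 6.4 Stopping at a Positive Temperature

Fix $T>0$ and let $V=x^2/2+(2k^2)^{-1}\cos kx$, so that $1/2\le V''\le3/2$. The minimizer of (5) is within $e^{-k^2T/2}$ of $\theta$. Expanding the periodic factor of $p$ in a Fourier series gives $|m_\theta-\theta|\le Cke^{-k^2/2}$. Thus the fixed point and the KL minimizer differ by at most $\epsilon=e^{-c_Tk^2}$ for all observations, when $k$ is large.

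However, $\int p\cos kx\,dx=-(4k^2)^{-1}+O(k^{-4})$. The same integral for the moment-matched Gaussian is exponentially small. Hence $\operatorname{ng}(p)\ge c_T'/\log(1/\epsilon)$. No power-law analogue of Theorem 4 holds for Theorem 3.

## 7 Conclusion and Future Work

For the networks (3), we have shown the following.

1. Near-optimality of the zero-temperature fixed points for all observations forces nearly Gaussian conditionals. The optimal rate is $\epsilon$ for scalar nodes and $\epsilon\log(1/\epsilon)$ for vector nodes.
2. At a positive temperature, the fixed points agree with the KL stationary points either for all observations or for almost none.

Several questions remain open.

1. The constant in Theorem 1 comes from compactness. How does it grow with $N$?
2. Is the logarithmic rate of Section 6.4 the worst possible for well-conditioned posteriors?
3. What replaces these results when no observation function is Gaussian, so that the data no longer act by exponential tilting?

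## Appendix 1: Lemmas for Theorem 1

Call a density *isotropic* if it has mean $0$ and covariance $I$. We use the following facts.

**(F1)** [20] An isotropic log-concave density satisfies $p\le Ce^{-c|x|}$ everywhere and $p\ge c$ on $B_c$. In particular, $cI\preceq\Sigma_\theta\preceq CI$ for small $|\theta|$. Applying this to each tilt of a log-concave $p=e^{-V}$ shows that:

- $\Theta$ is open and is the interior of $\{V^*<\infty\}$;
- $s\le C$ and $c\le(\sup p_\theta)\sqrt{\det\Sigma_\theta}\le C$;
- the Fisher metric is complete, so its closed balls are compact.

The modes of $p_\theta$ are the subgradients of $V^*$ at $\theta$, and $\log\sup p_\theta=V^*(\theta)-\Lambda(\theta)$.

**(F2)** [15, Ch. 3] For a smooth convex $u$ on an open convex set, put
$$D(x,y)=u(x)-u(y)-\nabla u(y)\cdot(x-y),\qquad S(y,t)=\{x:D(x,y)\le t\}.$$
Suppose that $S(y,2t)$ is compact and that $\det\nabla^2u$ lies between two positive constants on it. Then a volume-preserving linear image of $S(y,t)-y$ lies between $B_{r\sqrt t}$ and $B_{\sqrt t/r}$. Moreover, $D(x,x')\le\vartheta t$ for all $x,x'\in S(y,t)$. The constants $r>0$ and $\vartheta\ge1$ depend only on $N$ and the determinant bounds.

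**(F3)** [14] A convex viscosity solution of $\det\nabla^2u=1$ on $\mathbb R^N$ is a quadratic polynomial.

**(F4)** For a density proportional to $e^{-u}$ with $\nabla^2u\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2u)^{-1}\nabla f]$ [16]. The Cramér-Rao inequality gives $\operatorname{Cov}\succeq(\mathbb E\nabla^2u)^{-1}$.

**(F5)** If $f$ is smooth on $\overline{B_r}$ and $h=\Delta f$, then
$$|\nabla^2f(0)|\le C\Big(r^{-2}\sup_{B_r}|f|+|h(0)|+\int_{B_r}\frac{|h(x)-h(0)|}{|x|^N}dx\Big).$$
This follows from Green's representation on the ball, after subtracting $h(0)|x|^2/2N$ [21, Chs. 2 and 4].

**Lemma 1.** *If $p=e^{-V}$ is log-concave and $\Lambda-V^*$ is constant on $\Theta$, then $p$ is Gaussian.*

**Proof.** *Step 1: Normalization.* Translate and dilate so that $m_0=0$ and $\sup p_\theta=(2\pi)^{-N/2}$ for all $\theta$. By (F1), $c\le\det\nabla^2\Lambda\le C$. The sections of $\Lambda$ are compact subsets of $\Theta$, because $\log\mathbb E_\theta e^{h\cdot(X-m_\theta)}$ is lower semicontinuous and coercive in $h$. Applying (F2) with center $0$ and with center $\theta$ gives
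$$(1+1/\vartheta)\Lambda\le\theta\cdot\nabla\Lambda\le(1+\vartheta)\Lambda.$$
Integration along rays shows that $\Theta=\mathbb R^N$ and that $\Lambda$ is superlinear.

Hence $u=\Lambda^*$ is smooth and superlinear on $\mathbb R^N$. It differs from $V$ by a constant, and $u(0)=0$, $\nabla u(0)=0$. Its Hessian $H$ has determinant between two positive constants. From now on, $D$, $S$, $r$ and $\vartheta$ refer to $u$. As above, $x\cdot\nabla u\le(1+\vartheta)u$, so $u$ and $\nabla u$ grow polynomially. The tilt with mean $y$ has density
$$K(y,x)=(2\pi)^{-N/2}e^{-D(x,y)}\tag{7}$$
and covariance $H(y)^{-1}$.

*Step 2: Large scales.* Define $\Omega(x,x')=x\cdot\nabla u(x')-x'\cdot\nabla u(x)$. We claim that
$$\sup_{x,x'\in S(0,t)}|\Omega(x,x')|=o(t)\quad\text{as }t\to\infty.\tag{8}$$
By (F2), there are volume-preserving matrices $A_t$ such that $u_t(x)=u(\sqrt tA_tx)/t$ satisfies $B_r\subset\{u_t\le1\}\subset B_{1/r}$. The inequality $x\cdot\nabla u_t\le(1+\vartheta)u_t$ makes this family locally bounded. Let $u_\infty$ be a locally uniform limit along a sequence $t\to\infty$. With $D_t$ the divergence of $u_t$, (7) gives
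$$\int e^{-tD_t(x,y)}dx=(2\pi/t)^{N/2}\quad\text{for all }y.\tag{9}$$

Let $q$ be a quadratic with Hessian $J\succ0$. Suppose that $u_\infty-q$ has a strict local maximum. Then $u_t-q$ has a nearby local maximum $y_t$, and $D_t(y_t+z,y_t)\le z^TJz/2$ for $z$ in a fixed ball. Letting $t\to\infty$ in (9) yields $\det J\ge1$. At a strict local minimum, the inequality for $D_t$ is reversed. Convexity then gives a linear lower bound outside the ball, and (9) yields $\det J\le1$.

Thus $u_\infty$ is a viscosity solution of $\det\nabla^2u_\infty=1$. By (F3) it is quadratic, and it is homogeneous because its minimum is $0$ at the origin. The gradients of $u_t$ converge locally uniformly, and $\Omega$ vanishes for a homogeneous quadratic. This proves (8).

*Step 3: A martingale.* Let $X_n$ be the Markov chain with kernel $K$ and $X_0=0$, and let $Y_n=\nabla u(X_n)$. Put
$$d(x,y)=D(x,y)+D(y,x)=(x-y)\cdot(\nabla u(x)-\nabla u(y)).$$
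By (F2), $d(x,x')\le2\vartheta\max(d(x,y),d(y,x'))$ and $d\le(1+\vartheta)D$. Convexity gives $D(y+z/2,y)\le D(y+z,y)/2$, so $\mathbb Ee^{D(X_{n+1},X_n)/2}\le2^N$. Each jump therefore has an exponential tail in $d$, and $d(X_n,0)$ has all moments. So do $X_n$ and $Y_n$, because $d(x,0)=u(x)+\Lambda(\nabla u(x))$.

Integration by parts in (7) shows that $X_n$ and $Y_n$ are martingales. Given $X_n=y$, their increments have covariances $H(y)^{-1}$ and $KH(y)$, and cross-covariance $I$. By (F4),
$$KH\succeq H,\qquad K(H^{-1})\succeq H^{-1}.$$
Put $\Sigma=H(0)^{-1}$ and $\mathcal I=KH(0)$. Summing over the steps, we obtain
$$\mathbb EX_nX_n^T\succeq n\Sigma,\qquad\mathbb EY_nY_n^T\succeq n\mathcal I,\qquad\mathbb EX_nY_n^T=nI.$$
For an independent copy $X_n'$, it follows that
$$\tfrac12\mathbb E\,\Omega(X_n,X_n')^2\ge n^2\big(\operatorname{tr}(\Sigma\mathcal I)-N\big).\tag{10}$$

*Step 4: A moment bound.* We use Hoffmann-Jørgensen's iteration of a maximal inequality. For the chain started at $y$, the process $d(X_k,y)$ is a nonnegative submartingale with mean $Nk$. So it exceeds $t$ within $n$ steps with probability at most $Nn/t$.

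Restart this estimate at each successive exceedance. By the strong Markov property, three exceedances occur by time $n$ with probability at most $(Nn/t)^3$. If there are at most two, and no jump exceeds $t$, then $X_n$ is joined to $0$ by at most five links of $d$-length at most $t$. Therefore
$$\Pr\big(d(X_n,0)>(2\vartheta)^3t\big)\le(Nn/t)^3+Cne^{-ct}\le C(n/t)^3.$$
In particular, $\mathbb Eu(X_n)^2\le Cn^2$. Together with (8), this makes the left side of (10) equal to $o(n^2)$. Hence
$$\mathbb E\big|\Sigma^{1/2}Y_1-\Sigma^{-1/2}X_1\big|^2=\operatorname{tr}(\Sigma\mathcal I)-N\le0.$$
So $\nabla u(x)=\Sigma^{-1}x$. □

**Lemma 2.** *Let $p_k$ be isotropic and log-concave, with $b\le\epsilon_k$ on $\mathcal B_{r_k}$. If $\epsilon_k\to0$ and $r_k\to\infty$, then $s_k(0)\to0$.*

**Proof.** By (F1) and [22, Thms. 7.6 and 7.17], any subsequence has a further subsequence along which $V_k$ converges, epigraphically and almost everywhere, to a convex $V$. The density $e^{-V}$ is isotropic. By [22, Thm. 11.34], $V_k^*\to V^*$ locally uniformly on the set $\Theta$ of the limit.

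For $\theta$ in a compact subset of $\Theta$ and small $\lambda>0$,
$$\theta\cdot x-V_k(x)\le V_k^*(\theta+\lambda x/|x|)-\lambda|x|\le O(1)-\lambda|x|.$$
Thus $\Lambda_k\to\Lambda$ locally with all derivatives. Every compact convex subset of $\Theta$ eventually lies in $\mathcal B_{r_k}$, and there $\Lambda_k-V_k^*$ has Lipschitz constant $O(\epsilon_k)$. So $\Lambda-V^*$ is constant. By Lemma 1, $\nabla^3\Lambda(0)=0$. □

**Lemma 3.** *There is $\gamma_0(N)>0$ with the following property. Let $p$ be isotropic and log-concave, and let $0\le\epsilon\le\gamma$ with $0<\gamma\le\gamma_0$. Suppose that $s\le\gamma$ and $b\le\epsilon$ on $\mathcal B_{2/\gamma}$. Put $\Phi=\log\det\nabla^2\Lambda$. Then:*

*(a) $B_{1/\gamma}\subset\mathcal B_{2/\gamma}$, and on $B_{1/\gamma}$ we have $\frac14I\preceq\nabla^2\Lambda\preceq4I$ and $|\nabla^3\Lambda|\le8\gamma$.*

*(b) $\operatorname{ng}(p)\le C\gamma$.*

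*(c) $|\nabla\Phi(0)|+|\nabla^2\Phi(0)|\le C(\epsilon+\gamma^{3/2})$.*

**Proof.** (a) Let $\phi(t)$ be the restriction of $\Lambda$ to a ray of unit Euclidean speed. While the ray stays in $\mathcal B_{2/\gamma}$, we have $|(\phi''^{-1/2})'|\le\gamma/2$. So its Fisher length up to $t=1/\gamma$ is at most $(2/\gamma)\log2$, and it does stay there. A symmetric trilinear form attains its Euclidean norm on the diagonal. Hence $\log(h^T\Sigma_\theta h)$ changes at rate at most $\gamma$ per unit Fisher length. This gives (a).

(b) Define
$$w=\Lambda-|\theta|^2/2,\qquad g=\Lambda-V^*+V^*(0),\qquad v=w-g.$$
On $B_{1/\gamma}$, we have $|\nabla w|\le4\gamma|\theta|^2$ and $|g|\le2\epsilon|\theta|$, and $g$ is $2\epsilon$-Lipschitz. Thus $|v|\le C\gamma(1+|\theta|^3)$. Put $\rho=\gamma^{-1/100}$. On $B_{3\rho}$, the Lipschitz constant of $v$ is at most $C\gamma\rho^2$. By Legendre duality,
$$V(x)=-V^*(0)+\tfrac12|x|^2-\inf_\theta\big[\tfrac12|\theta-x|^2+v(\theta)\big].$$
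The bracket is convex in $\theta$. For $|x|\le2\rho$, it is larger on $|\theta-x|=1$ than at $\theta=x$. So its infimum is $v(x)+O(\gamma^2\rho^4)$. With $\varphi$ the standard Gaussian density and $c_0$ a constant, we obtain
$$p=c_0\varphi\,\big(1+v+O(\gamma^2\rho^6)\big)\quad\text{on }B_{2\rho}.\tag{11}$$
Outside $B_{2\rho}$, convexity gives $p(x)\le Cc_0e^{-(\rho-1)|x|}$. Since $\gamma^2\rho^6\le\gamma^{3/2}$, integration shows that $c_0=1+O(\gamma)$ and proves (b).

(c) Let $\bar v=v\mathbf 1_{B_{2\rho}}$ and $G=G_1$. Take the Laplace transform of (11) and of the tail bound at complex $\theta$ with $|\operatorname{Re}\theta|\le\rho/2$ and $|\operatorname{Im}\theta|\le1$. The tails contribute $O(e^{-\rho})$, and $|G\bar v|\le C\gamma\rho^3$. Taking logarithms gives
$$w=\log c_0+G\bar v+r_0,\qquad|r_0|\le C\gamma^{3/2},\tag{12}$$
with $r_0$ holomorphic. By Cauchy's estimates, its derivatives at $0$ up to order four are $O(\gamma^{3/2})$.

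Set $f=G\bar v-\bar v+\log c_0$. By (12), $f=g-r_0$ on the real ball $B_{\rho/2}$. Everywhere, $|f|\le C\gamma\rho^3$. Let $\chi$ be the Schwartz function with Fourier transform $|k|^2/(e^{|k|^2/2}-1)$. Comparing Fourier multipliers gives
$$\Delta G\bar v=\chi*(G\bar v-\bar v).$$
For $j=1,2$, the kernel $\nabla^j\chi$ has integral zero. Therefore
$$|\nabla^j\Delta G\bar v(0)|=|(\nabla^j\chi*f)(0)|\le C\big(\epsilon+\gamma^{3/2}+\gamma\rho^3\rho^{-100}\big)\le C(\epsilon+\gamma^{3/2}).$$
By (12), the same bound holds for $\nabla^j\Delta w(0)$. Finally, $\nabla\Phi(0)=\nabla\Delta w(0)$ and $\nabla^2\Phi(0)=\nabla^2\Delta w(0)+O(\gamma^2)$. □

## Appendix 2: Proof of Theorem 1

**Proof.** It suffices to treat finite $R$. We first bound $s(0)$. If the bound fails, there is a sequence of densities satisfying the hypothesis with
$$s_k(0)>k\big(\omega(\epsilon_k)+1/R_k\big).$$

*Step 1: Choice of a center.* Maximize $s_k(\theta)(R_k-\operatorname{dist}(0,\theta))$ over $\mathcal B_{R_k}$. At a maximizer $\theta_k$, put
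$$\delta_k=2s_k(\theta_k),\qquad2r_k=R_k-\operatorname{dist}(0,\theta_k).$$
Replace the density by its tilt at $\theta_k$, made isotropic, and drop the index $k$. Then
$$s(0)=\delta/2,\qquad s\le\delta\ \text{ and }\ b\le\epsilon\ \text{ on }\mathcal B_r,\qquad r\delta\to\infty,\qquad\omega(\epsilon)=o(\delta).$$
Since $\delta\le C$, we have $\epsilon\to0$ and $r\to\infty$. Lemma 2 gives $\delta\to0$.

Apply Lemma 3(c), with $\gamma=\delta$, to each tilt in $\mathcal B_{r-2/\delta}$. On that ball, in the norms given by $\Sigma_\theta$,
$$|\nabla\Phi|+|\nabla^2\Phi|\le\eta:=C(\epsilon+\delta^{3/2}).\tag{13}$$
If $N=1$, then $\delta/2=|\Phi'(0)|\le\eta=o(\delta)$, a contradiction. From now on, let $N\ge2$. Since $\epsilon\le\delta$ eventually,
$$\eta\log(1/\delta)=o(\delta).\tag{14}$$

*Step 2: The largest scale.* We claim that
$$\sup_{B_{1/\delta}}|\nabla^2\Lambda-I|\to0.\tag{15}$$
Put $U(\theta)=\delta^2\Lambda(\theta/\delta)$. In the metric $\nabla^2U$, the ball of radius $r\delta-2$ has two properties. The third derivative of $U$ has norm at most $1$ there, and $\log\det\nabla^2U$ has gradient of norm at most $\eta/\delta=o(1)$.

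Parametrize a ray from $0$ by its length $\ell$ in this metric. Within the ball, the slope $\psi=dU/d\ell\ge0$ satisfies $d\psi/d\ell\ge1-\psi/2$. Hence $U\ge2\ell-4$. For every fixed $t$, the compact section $\{U\le2t\}$ is thus eventually reached along rays of length at most $t+2$. So $\det\nabla^2U\to1$ uniformly on it.

By (F2), $\theta\cdot\nabla U\le(1+\vartheta)U$ on $\{U\le t\}$ eventually, with $\vartheta$ independent of $t$. Lemma 3(a) gives $U\le2$ on $B_1$. Integrating along rays, we find that for each fixed $\lambda\ge1$, eventually $U$ is finite and at most $2\lambda^{1+\vartheta}$ on $B_\lambda$.

Every subsequence therefore has a locally uniform limit on $\mathbb R^N$. That limit is a convex viscosity solution of $\det\nabla^2U=1$, and it is quadratic by (F3). On $B_1$, the third derivatives are bounded by $8$, so the Hessians converge uniformly there. They equal $I$ at the origin, which proves (15).

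*Step 3: Return to the unit scale.* Let $w=\Lambda-|\theta|^2/2$ and $f=\partial_jw$. Differentiating the definition of $\Phi$ gives
$$h:=\Delta f=\partial_j\Phi+\operatorname{tr}\big[(I-\Sigma_\theta^{-1})\nabla^2f\big].$$
On $B_{1/\delta}$, Lemma 3(a) gives $|I-\Sigma_\theta^{-1}|\le C\delta|\theta|$ and $|\nabla^2f|\le8\delta$. With (13), this yields
$$|h(0)|\le\eta,\qquad|h(\theta)-h(0)|\le C\eta\min(1,|\theta|)+C\delta^2|\theta|.$$
Fix $0<\lambda<1$. By (15), $\sup_{B_{\lambda/\delta}}|f|=o(1/\delta)$. Applying (F5) on this ball for each $j$, we get
$$\delta/2=|\nabla^3\Lambda(0)|\le o(\delta)+C\eta\log(1/\delta)+C\lambda\delta.$$
For small $\lambda$, this contradicts (14). The bound on $s(0)$ is proved.

*Step 4: Total variation.* Return to a density satisfying the hypothesis of the theorem, and make it isotropic. Apply the bound just proved, with radius $R/2$, to each tilt in $\mathcal B_{R/2}$. It gives $s\le\gamma:=C(\omega(\epsilon)+1/R)$ on that ball. Taking $C\ge4$ ensures that $\epsilon\le\gamma$ and $2/\gamma\le R/2$. If $\gamma\le\gamma_0$, Lemma 3(b) gives (1). Otherwise, (1) follows from $\operatorname{ng}(p)\le2$. □

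## References

[1] G. Hua and Y. Wu, "Variational Maximum A Posteriori by Annealed Mean Field Analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, no. 11, 2005.

[2] C.C. Margossian and L.K. Saul, "Variational Inference in Location-Scale Families: Exact Recovery of the Mean and Correlation Matrix," *Proc. AISTATS*, 2025.

[3] D. Marks, D. Paccagnan, and M. van der Wilk, "Symmetry Guarantees Statistic Recovery in Variational Inference," arXiv:2604.18310, 2026.

[4] A. Katsevich and P. Rigollet, "On the Approximation Accuracy of Gaussian Variational Inference," *Annals of Statistics*, vol. 52, 2024.

[5] C. Andrieu, N. Chopin, E. Fincato, and M. Gerber, "Gradient-Free Optimization via Integration," arXiv:2408.00888, 2024.

[6] P. Diaconis and D. Ylvisaker, "Conjugate Priors for Exponential Families," *Annals of Statistics*, vol. 7, pp. 269-281, 1979.

[7] G. Letac, L. Mattner, and M. Piccioni, "The Median of an Exponential Family and the Normal Law," *Statistics and Probability Letters*, vol. 133, pp. 38-41, 2018.

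[8] L.P. Barnes, A. Dytso, J. Liu, and H.V. Poor, "$L^1$ Estimation: On the Optimality of Linear Estimators," arXiv:2309.09129, 2023.

[9] L.P. Barnes, A. Dytso, J. Liu, and H.V. Poor, "Multivariate Priors and the Linearity of Optimal Bayesian Estimators under Gaussian Noise," arXiv:2401.16701, 2024.

[10] F. du Pin Calmon, Y. Polyanskiy, and Y. Wu, "Strong Data Processing Inequalities for Input Constrained Additive Noise Channels," *IEEE Trans. Information Theory*, vol. 64, pp. 1879-1892, 2018.

[11] R. Gribonval, "Should Penalized Least Squares Regression Be Interpreted as Maximum A Posteriori Estimation?" *IEEE Trans. Signal Processing*, vol. 59, 2011.

[12] M. Okudo and K. Yano, "Matching Prior Pairs Connecting Maximum A Posteriori Estimation and Posterior Expectation," arXiv:2312.09586, 2023.

[13] K. Liu, "Can One Regularizer Reproduce Posterior Means at Two Noise Levels?" arXiv:2609.13926, 2026.

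[14] L. Caffarelli and Y.Y. Li, "An Extension to a Theorem of Jörgens, Calabi, and Pogorelov," *Comm. Pure and Applied Math.*, vol. 56, pp. 549-583, 2003.

[15] C.E. Gutiérrez, *The Monge-Ampère Equation*. Birkhäuser, 2001.

[16] H.J. Brascamp and E.H. Lieb, "On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *J. Functional Analysis*, vol. 22, pp. 366-389, 1976.

[17] G. Barles and P.E. Souganidis, "Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations," *Asymptotic Analysis*, vol. 4, pp. 271-283, 1991.

[18] P. Poláčik, P. Quittner, and P. Souplet, "Singularity and Decay Estimates in Superlinear Problems via Liouville-Type Theorems, I," *Duke Math. J.*, vol. 139, pp. 555-579, 2007.

[19] S. Bubeck and R. Eldan, "The Entropic Barrier: Exponential Families, Log-Concave Geometry, and Self-Concordance," *Math. of Operations Research*, vol. 44, 2019.

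[20] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. Am. Math. Soc., 2014.

[21] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[22] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*. Springer, 1998.
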